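\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\floatstyle{boxed}
\newfloat{Protocol}{ht}{pro}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vt}{{\vec\theta}}
\newcommand{\hth}{\hat\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mean}{\textsc{Mean}}
\newcommand{\Screen}{\textsc{Screen}}

\title{A Tight Direct-Sum Theorem for the Communication Cost\\ of Distributed Gaussian Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Ma and Nguyen showed that a distributed protocol for a $d$-dimensional Gaussian mean with a product prior yields a one-dimensional protocol with an $O(1/d)$ fraction of its loss and of its \emph{information} cost. That protocol still sends as many bits as the original one. We prove a direct-sum theorem for \emph{communication} and find the best possible factor in it. Let the prior be arbitrary, let $\Delta$ be the width of its support in units of one machine's standard error, and put $w=\Delta(1+\sqrt{2\ln d})$ and $\Gamma=e^{w}/(1+w^2)$. Any interactive protocol with $B$ bits and squared loss $R$ yields a one-dimensional protocol, on three times as many machines, with $O(\Gamma B/d+\ln(2+\Delta))$ bits and loss $O(R/d)$. For bounded $\Delta$, the factor $\Gamma$ is optimal up to a constant. In that range, communication scales linearly with the dimension for all priors exactly when $\Delta\sqrt{\ln d}=O(1)$. The same methods give the communication needed to estimate every coordinate to within $\eps$ standard errors. It is $\Theta(d\ln d/\eps^2)$ for $\eps\lesssim1/\sqrt{\ln d}$, and falls to $\Theta(d/\eps^2)$ once $\eps\gg\ln\ln d/\sqrt{\ln d}$.
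\end{abstract}

\section{Introduction}

When samples are spread over many machines, the accuracy of an estimate depends on how many bits the machines exchange. The parameter usually has many coordinates. The obvious approach is to run a good one-dimensional protocol on each of them, and it is natural to ask how much this wastes.

\medskip
\textit{How many bits can be saved by estimating $d$ independent coordinates together?}
\medskip

We study this question for Gaussian means. Each of $m$ machines holds $n$ samples from $\cN(\vt,\sigma^2I_d)$, and the coordinates of $\vt$ are drawn independently from a prior $\cV$. The machines write on a shared blackboard, in any number of rounds. Let $\Delta$ be the diameter of the support of $\cV$ divided by $\sigma/\sqrt n$. We give three results.

\begin{enumerate}
\item A direct-sum theorem for communication. For every prior and every level of loss, treating the coordinates together saves at most a factor of order $e^w/(1+w^2)$, where $w=\Delta(1+\sqrt{2\ln d})$.
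\item A matching protocol. For bounded $\Delta$, this saving is attained by the uniform prior on two points.
\item Lower and upper bounds for estimation in the $\ell_\infty$ norm that match up to a constant factor in the accuracy.
\end{enumerate}

\paragraph{From Information to Communication}
The main theorem of Garg, Ma and Nguyen \cite[Theorem 3.1]{GMN} turns a $d$-dimensional protocol with information cost $C$ and loss $R$ into a one-dimensional protocol with information cost $4C/d$ and loss $4R/d$. Following \cite{BJKS}, they hide the real input in one coordinate and simulate the others. As they point out in their Remark~1, the conclusion concerns information only. The new protocol is as long as the old one.

To deduce a statement about bits, one needs a separate analysis of the prior at hand. In \cite{GMN} this came from the bound of Zhang, Duchi, Jordan and Wainwright \cite{ZDJW} for a two-point prior at constant error probability. Braverman, Garg, Ma, Nguyen and Woodruff \cite{BGMNW} removed a logarithmic factor and treated sparse priors, using a data processing inequality for the Hellinger distance between transcripts. Barnes and \"Ozg\"ur \cite{BO} bounded the Fisher information of a transcript by its information cost, with the best constant. Minimax rates under budgets for individual machines appear in \cite{HOW,CW,ACST,ACST2}. These works concern particular parameter sets or priors. They do not compare the one-dimensional and $d$-dimensional communication costs of a general prior, whose loss may be governed by very rare errors.

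In communication complexity, the usual route from information to bits is protocol compression \cite{BBCR}, which is now nearly optimal for two parties \cite{Comp}. With many parties, information can be far smaller than communication, because a machine that reveals almost nothing must still write a bit \cite{BOsh}. This obstacle is present here: the embedded protocol of \cite{GMN} may involve $B$ machines, and we want about $B/d$ bits in total.

We do not simulate the embedded protocol. We first bound the KL divergence between its transcripts under two different means, with the sharp dependence on $d$. From this bound and the risk function of the protocol, we then build a new sequential protocol. To our knowledge, this gives the first direct-sum theorem for the communication cost of this problem that holds for all priors.

\paragraph{Savings from Extreme Samples}
The factor in our theorem reflects a real saving. Suppose that the machines have a guess for $\vt$ and want to check it. A machine can name a coordinate in which its sample mean is about $\sqrt{2\ln d}$ standard errors from the guess. This takes $O(\ln d)$ bits. A coordinate whose guess is off by $\Delta$ is about $e^{\Delta\sqrt{2\ln d}}$ times more likely to be named than a correct one. Hence, for fixed $\Delta$ and small loss, $d$ copies cost only
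\[
\Theta\big(d\ln d\cdot e^{-\Delta\sqrt{2\ln d}}\big)=o(d)
\]
times as much as one copy. This happens for the same two-point prior that \cite{ZDJW,GMN} use in their lower bounds.

Voting for coordinates that exceed a threshold was used for sparse support recovery by Amiraz, Krauthgamer and Nadler \cite{AKN}. Lowering an error probability by cheap verification is familiar from feedback coding \cite{YI} and from amortized equality testing \cite{FKNN}.

\paragraph{Estimating Every Coordinate}
If all $d$ coordinates must be within $\eps$ standard errors, treating them separately costs $O(d\ln d/\eps^2)$ bits. Arguments designed for squared loss give only $\Omega(d/\eps^2)$. A logarithmic gap for $\ell_\infty$ loss also remains in the work of Acharya, Canonne, Sun and Tyagi on $\ell_p$ losses \cite{ACST}. We show that, for total communication, each of the two bounds is correct in its own range of $\eps$.

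\section{Setup, Notation and Preliminaries}

\noindent{\bf Protocols:}
Once its public coins are fixed, a protocol is a binary tree. Each internal node belongs to a machine, which writes one bit depending on its data and its private coins. Thus the blackboard determines who speaks next, and silence carries no information. We write $Y$ for the transcript together with the public coins, and $|Y|$ for the number of bits written. The estimator is a function $\hth(Y)$. The law of $Y$ under the mean $\vt$ is $P_\vt$.

The probability of a leaf given the data is a product with one factor for each machine. So, for fixed $\vt$, the data of different machines remain independent given $Y$. A machine that has not spoken keeps its original distribution.

\medskip
\noindent{\bf Units:}
Information is measured in nats. In all proofs we rescale so that $\sigma^2/n=1$. The sample mean of machine $j$ in coordinate $i$ is then $\theta_i+Z_{ij}$, where the $Z_{ij}$ are independent standard Gaussians. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise. We write $\bar\Phi(t)=\Pr[\cN(0,1)\ge t]$ and
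\[
\psi(w)=\frac{e^w}{1+w^2}\quad(w\ge0),\qquad z_N=1+\sqrt{2\ln N}\quad(N\ge1).
\]
The function $\psi$ is increasing, and $\psi(0)=1$.

\medskip
\noindent{\bf Information cost and speakers:}
Let $X$ denote all the data, and let $I_\vt$ denote mutual information when the mean is fixed at $\vt$. Put $I_i(\vt)=\sum_jI_\vt(Z_{ij};Y)$. Let $M(\vt)$ be the expected number of machines that speak. Mutual information is superadditive over independent variables, and the leaves of a tree form a prefix code. Therefore
\begin{equation}\label{eq:costs}
\sum_{i=1}^dI_i(\vt)\le I_\vt(X;Y)\le\E_\vt|Y|,\qquad M(\vt)\le\E_\vt|Y|.
\end{equation}

\noindent{\bf Two standard inequalities:}
Data processing gives, for every event $A$,
\begin{equation}\label{eq:event}
D(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2.
\end{equation}
Talagrand's transportation inequality \cite{Tal} states that for every law $\nu$ on $\mathbb R$ there are jointly distributed $G,\xi$ with
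\begin{equation}\label{eq:tal}
G\sim\cN(0,1),\qquad G+\xi\sim\nu,\qquad\E\xi^2\le2D(\nu\|\cN(0,1)).
\end{equation}

\section{Main Results}

\subsection{Direct sum for communication}

We use the task of \cite{GMN}. As with their information cost, all its costs are averaged over the prior.

\begin{definition}
In the task $T(d,m,n,\sigma^2,\cV^d)$, the mean $\vt$ is drawn from $\cV^d$, and each of $m$ machines gets $n$ samples from $\cN(\vt,\sigma^2I_d)$. A pair $(\Pi,\hth)$ for this task has \emph{loss} $R=\E\|\hth(Y)-\vt\|_2^2$, \emph{communication} $B=\E|Y|$, \emph{information cost} $C=\E I_\vt(X;Y)$, and $M=\E M(\vt)$ \emph{speakers}. The \emph{width} of the prior is $\Delta=\frac{\sqrt n}{\sigma}\operatorname{diam}(\operatorname{supp}\cV)$, and we put
\[
\Gamma_d=\psi(\Delta z_d).
\]
\end{definition}

\begin{theorem}[Direct sum for communication]\label{thm:main}
Let $\cV$ be any prior of finite width $\Delta$. If a pair solves $T(d,m,n,\sigma^2,\cV^d)$ with communication $B$ and loss $R$, then some pair solves $T(1,3m,n,\sigma^2,\cV)$ with
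\[
\text{communication }\ O\Big(\Gamma_d\,\frac Bd+\ln(2+\Delta)\Big)\qquad\text{and loss }\ O\Big(\frac Rd\Big).
\]
\end{theorem}

There is no additive error in the loss, so the theorem applies however small $R$ is. If $\Delta z_d=O(1)$, then $\Gamma_d=O(1)$ and communication scales linearly. This covers every prior on $[-1,1]$ when $\sigma^2\ge n\ln(2d)$. For any fixed $n$ and $\sigma$, every prior on $[-1,1]$ has $\Gamma_d=d^{o(1)}$.

Theorem~\ref{thm:main} is a special case of the next statement, which starts from the information cost and still ends with a bound on bits.

\begin{theorem}\label{thm:general}
Suppose that a pair solves $T(d,m,n,\sigma^2,\cV^d)$ with information cost $C$, $M$ speakers and loss $R$. Let $N\ge1$, $h>0$ and
\[
b\ge\psi(hz_N)\Big(\frac Cd+\frac MN\Big)+\ln(2+\Delta).
\]
Then some pair solves $T(1,3m,n,\sigma^2,\cV)$ with communication $O(b)$ and loss
\[
O\Big(\frac Rd+\mathbf 1_{\{h<\Delta\}}\,\frac{\sigma^2}{nb}\,e^{-bh^2}\Big).
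\]
\end{theorem}

To obtain Theorem~\ref{thm:main}, take $h=\Delta$ and $N=d$, and use $C\le B$ and $M\le B$ from \eqref{eq:costs}. The case $\Delta=0$ is trivial.

\begin{remark}
The parameter $h$ is useful when the noise is small, so that $\Delta$ is large. Take $h=1$, $N=d$ and $b=\psi(z_d)(2B/d+1)+\ln(2+\Delta)$. At every noise level, this gives communication $d^{o(1)}(B/d+1)+O(\ln(2+\Delta))$ and loss $O(R/d)+d^{-\omega(1)}\sigma^2/n$.
\end{remark}

\begin{remark}
The theorem of \cite{GMN} keeps the number of machines unchanged and preserves simultaneity. Ours triples the number of machines, and the protocol it produces is interactive.
\end{remark}

\subsection{Optimality of the factor $\Gamma_d$}

\begin{theorem}\label{thm:tight}
Let $\cV$ be uniform on $\{\pm\delta\}$, with width $\Delta=2\delta\sqrt n/\sigma\le\Delta_0$. Let $B_d(L)$ be the infimum of the communication of pairs that solve $T(d,m,n,\sigma^2,\cV^d)$, for some $m$, with loss at most $4d\delta^2e^{-L}$. For all $d\ge1$ and $L\ge7$,
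\[
\Omega\Big(\frac d{\Delta^2}\cdot\frac L{\Gamma_d}\Big)\le B_d(L)\le O\Big(\frac d{\Delta^2}\Big(1+\frac L{\Gamma_d}\Big)\Big),
\]
where the constants depend only on $\Delta_0$.
\end{theorem}

For $d=1$ this says that $B_1(L)=\Theta(L/\Delta^2)$. So for all $L\ge\max\{14,\Gamma_d\}$,
\[
B_1(L/2)=\Theta\Big(\Gamma_d\,\frac{B_d(L)}d\Big).
\]
Letting $L$ grow shows that $\Gamma_d$ in Theorem~\ref{thm:main} cannot be lowered by more than a constant factor. This remains so if the one-dimensional protocol may use any number of machines and any constant multiple of the loss.

\subsection{Lower and upper bounds for $\ell_\infty$ loss}

Here there is no prior, and the cost of a protocol is $\sup_\vt\E_\vt|Y|$ over $\vt\in[-1,1]^d$.

\begin{theorem}\label{thm:sup}
Let $\sigma^2\ge n$, $0<\eta\le1/2$ and $0<\beta\le1/4$. Put $\eps=\eta\sqrt n/\sigma$ and $w=\eps\sqrt{\ln d}$. Let $B_\infty$ be the infimum of the cost of protocols, on any number of machines, such that $\Pr[\|\hth-\vt\|_\infty>\eta]\le\beta$ for every $\vt\in[-1,1]^d$. Then
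\[
\Omega\Big(\frac d{\eps^2}\Big(1+e^{-5w}\ln\frac d\beta\Big)\Big)\le B_\infty\le O\Big(\frac d{\eps^2}\Big(1+e^{-w/13}\ln\frac d\beta\Big)\Big).
\]
\end{theorem}

The two sides agree up to constant factors in $\eps$ and in the cost. If $\eps=O(1/\sqrt{\ln d})$, then $B_\infty=\Theta(d\ln(d/\beta)/\eps^2)$, which is superlinear in the dimension. If $\beta=1/4$ and $\eps\ge13\ln\ln d/\sqrt{\ln d}$, then $B_\infty=\Theta(d/\eps^2)$.

\section{Proof sketches}

This section states the lemmas and the protocols. Complete proofs are in the appendices.

\subsection{Proof sketch of Theorems \ref{thm:main} and \ref{thm:general}}

The first step bounds how much evidence a transcript can carry against a shift of one coordinate. Let $e_i$ be the $i$th unit vector.

\begin{lemma}\label{lem:kl}
There is an absolute constant $K$ such that, for every protocol and all $\vt$, $i$, $s\in\mathbb R$ and $N\ge1$,
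\[
D(P_\vt\,\|\,P_{\vt+se_i})\le Ks^2\,\psi(|s|z_N)\Big(I_i(\vt)+\frac{M(\vt)}N\Big).
\]
\end{lemma}

The divergence splits exactly into one term for each machine. Samples within $z_N$ of the mean are paid for by information. More extreme samples are paid for by the fact that the machine spoke at all. We need the KL divergence because the Hellinger distance used in \cite{BGMNW} is bounded, and so does not record how small an error probability is.

Next we apply the embedding of \cite{GMN}. Let $J$ be the smallest closed interval containing the support of $\cV$. For $u\in J$, choose $i$ uniformly, set $\theta_i=u$, draw the other coordinates from $\cV$, and run the $d$-dimensional protocol. With expectations taken in this experiment, define
\[
r(u)=\E\big(\hth_i(Y)-u\big)^2,\qquad\tau(u)=K\psi(hz_N)\,\E\Big[I_i(\vt)+\frac{M(\vt)}N\Big].
\]
One may think of $\tau(u)$ as the number of samples that the protocol is worth when the mean is $u$.

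\begin{lemma}\label{lem:pair}
For $\theta\sim\cV$ we have $\E r(\theta)=R/d$ and $\E\tau(\theta)\le K\psi(hz_N)(C/d+M/N)$. For all $u,v\in J$ with $s=|u-v|\le h$,
\begin{equation}\label{eq:pair}
s^2\le\max\big\{8r(u),\ 16r(v)\,e^{2\tau(u)s^2}\big\}.
\end{equation}
\end{lemma}

The new protocol obtains its data through the following subroutine. It is the known simulation of Gaussian noise by dithered rounding with a random step \cite{Wil,AT}.

\begin{lemma}\label{lem:mean}
Suppose that a scalar mean $\theta$ lies in a known interval of length $\Delta$. For each integer $t\ge1$ there is a protocol $\Mean(t)$ on $2t$ machines whose output has law exactly $\cN(\theta,1/t)$. For every such $\theta$, it writes $O(t+\ln(2+\Delta))$ bits in expectation.
\end{lemma}

\begin{Protocol}
Let $t_k=2^k\lceil8b\rceil$, and let $k_*$ be the least $k\ge0$ with $2(t_0+\dots+t_k)>m$. Every call of $\Mean$ uses fresh machines and fresh coins.
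\begin{enumerate}
\item For $k=0,\dots,k_*-1$:
\begin{itemize}
\item Obtain $S_k$ from $\Mean(t_k)$.
\item Call a point $u\in J$ \emph{plausible} if $\tau(u)\le t_k/16$ and $|u-S_k|\le2/\sqrt{t_k}$.
\item If the plausible points have posterior probability at least $1/2$ given $S_0,\dots,S_k$, output the posterior mean and stop.
\end{itemize}
\item Obtain $S$ from $\Mean(m)$. Output the Bayes estimate for the prior $\cV$ and the single observation $S$.
\end{enumerate}
\caption{The one-dimensional protocol}\label{pro:one}
\end{Protocol}

Protocol~\ref{pro:one} doubles its sample size until it is likely to exceed $16\tau(\theta)$. Its expected cost is therefore $O(b+\E\tau)$. When it stops, its loss is bounded by the squared distance between the true mean and a plausible point. Inequality \eqref{eq:pair} charges this distance to the risk $r$ at one of the two points. The exponential factor in \eqref{eq:pair} is offset by the Gaussian tail of $S_k$.

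\subsection{Proof sketch of Theorems \ref{thm:tight} and \ref{thm:sup}}

The lower bounds come mainly from Lemma~\ref{lem:kl}. The upper bounds repeatedly apply Protocol~\ref{pro:screen}, which finds and repairs the few coordinates whose current estimates are poor. In the next two lemmas, $\vt$ is any point of a known cube of side at most $\Delta_0$, and $0<\eps\le\Delta_0$. Constants may depend on $\Delta_0$.

\begin{Protocol}
\textbf{Inputs:} public estimates $a_1,\dots,a_d$, reals $\alpha,t\ge0$ and $0<g\le\Delta_0$, and an integer $L\ge1$.
\begin{enumerate}
\item Take $\lceil8L/\bar\Phi(t)\rceil$ fresh machines in turn. Each writes the set of unflagged coordinates $i$ in which its sample mean is at distance at least $\alpha+g+t$ from $a_i$. Every such coordinate gains a vote. A coordinate is flagged when it reaches $4L$ votes.
\item For each flagged $i$, replace $a_i$ by the output of $\Mean(\lceil8L/\eps^2\rceil)$, run on coordinate $i$ of fresh machines.
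\end{enumerate}
\caption{$\Screen(\alpha,g,t,L)$}\label{pro:screen}
\end{Protocol}

\begin{lemma}\label{lem:screen}
Suppose that $\Pr[|a_i-\theta_i|>\alpha]\le2e^{-tg}$ for every $i$. After $\Screen(\alpha,g,t,L)$, each coordinate has, with probability at least $1-2e^{-L}$, either its old estimate with error less than $\alpha+g$, or a new estimate with error less than $\eps/2$. The expected communication is
\begin{equation}\label{eq:screen}
O\Big(\frac L{\bar\Phi(t)}+dLe^{-tg}\big(t^2+\eps^{-2}\big)\Big).
\end{equation}
The first term can be dropped when $t\le\sqrt{\ln d}$.
\end{lemma}

A higher threshold $t$ makes screening cheaper, but it requires more reliable estimates to start from. Raising the threshold gradually gives a convergent series of costs.

\begin{lemma}\label{lem:warm}
With $O(d/\eps^2)$ expected bits, the machines can obtain estimates such that, for every $i$,
\[
\Pr\big[|a_i-\theta_i|\ge\tfrac{11}{12}\eps\big]\le2e^{-4\eps\sqrt{\ln d}}.
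\]
\end{lemma}

One more round of screening, with $t$ of order $\sqrt{\ln d}$, completes both upper bounds.

\section{Conclusion}

We proved a direct-sum theorem for the number of bits in distributed Gaussian mean estimation, valid for every prior and every level of loss. For priors of bounded width $\Delta$, the best factor is $d/\Gamma_d$ up to a constant. It falls below $d$ because a machine can look through all its coordinates and report only the extreme ones. The same effect decides whether $\ell_\infty$ estimation pays a factor $\ln d$.

We leave open whether the one-dimensional protocol can always use the original $m$ machines, and whether it can be made simultaneous when the given protocol is. We have also not determined the best factor when $\Delta$ grows with $d$.

\begin{thebibliography}{99}\small
\bibitem{GMN} A.~Garg, T.~Ma and H.~L.~Nguyen. On communication cost of distributed statistical estimation and dimensionality. NIPS 2014. arXiv:1405.1665.
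\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{ZDJW} Y.~Zhang, J.~C.~Duchi, M.~I.~Jordan and M.~J.~Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NIPS 2013.
\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L.~Nguyen and D.~P.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016. arXiv:1506.07216.
\bibitem{BO} L.~P.~Barnes and A.~\"Ozg\"ur. Fisher information and mutual information constraints. arXiv:2102.05802.
\bibitem{HOW} Y.~Han, A.~\"Ozg\"ur and T.~Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. arXiv:1802.08417.
\bibitem{CW} T.~T.~Cai and H.~Wei. Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms. arXiv:2001.08877.
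\bibitem{ACST} J.~Acharya, C.~L.~Canonne, Z.~Sun and H.~Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
\bibitem{ACST2} J.~Acharya, C.~L.~Canonne, Z.~Sun and H.~Tyagi. The role of interactivity in structured estimation. COLT 2022. arXiv:2203.06870.
\bibitem{BBCR} B.~Barak, M.~Braverman, X.~Chen and A.~Rao. How to compress interactive communication. \emph{SIAM J. Comput.}, 2013.
\bibitem{Comp} \emph{An almost tight compression for interactive communication.} arXiv:2612.20520, 2026.
\bibitem{BOsh} M.~Braverman and R.~Oshman. On information complexity in the broadcast model. PODC 2015.
\bibitem{AKN} C.~Amiraz, R.~Krauthgamer and B.~Nadler. Distributed sparse normal means estimation with sublinear communication. arXiv:2102.03060.
\bibitem{YI} H.~Yamamoto and K.~Itoh. Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 1979.
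\bibitem{FKNN} T.~Feder, E.~Kushilevitz, M.~Naor and N.~Nisan. Amortized communication complexity. \emph{SIAM J. Comput.}, 1995.
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{Wil} D.~B.~Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In \emph{Monte Carlo Methods}, Fields Institute Communications, 2000.
\bibitem{AT} E.~Agustsson and L.~Theis. Universally quantized neural compression. NeurIPS 2020.
\end{thebibliography}

\appendix

\section{The divergence bound: Proof of Lemma \ref{lem:kl}}

Let $\phi(x)=x-1-\ln x$, which is convex and nonnegative. We first treat a single Gaussian variable.

\begin{lemma}\label{lem:one}
Let $Z\sim\cN(0,1)$ and let $Y$ be any random variable. Let $s>0$ and $z\ge1$. Put $\ell(x)=e^{sx-s^2/2}$ and $\Lambda=\E[\ell(Z)\mid Y]$. Then
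\[
\E\phi(\Lambda)=O\Big(s^2\psi(sz)\big(I(Z;Y)+z^2e^{-z^2/2}\big)\Big).
\]
\end{lemma}

\begin{proof}
Put $w=sz$. We use two elementary bounds:
\begin{equation}\label{eq:psi}
e^{11w/12}=O(\psi(w))\quad\text{for }w\ge0,\qquad e^w\le2s^2z^2\psi(w)\quad\text{for }w\ge1.
\end{equation}
Jensen's inequality gives $\E\phi(\Lambda)\le\E\phi(\ell(Z))=s^2/2$. If $s\ge2z/3$, then $11w/12\ge z^2/2$, and this already proves the lemma. So assume that $s<2z/3$, which gives $s^2\le2w/3$.

Fix a value of $Y$. Let $\nu$ be the conditional law of $Z$, and let $\kappa=D(\nu\|\cN(0,1))$. The average of $\kappa$ over $Y$ is $I(Z;Y)$, which we may assume finite. Take $G,\xi$ as in \eqref{eq:tal}, so that $\Lambda=\E\ell(G+\xi)$ and $\E\xi^2\le2\kappa$.

\emph{Values with $\Lambda\le1$.} We have $\E\ell(G)=1$ and $\E\ell(G)^2=e^{s^2}$. Jensen's inequality with weight $\ell(G)$, followed by Cauchy--Schwarz, gives
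\[
\ln\Lambda=\ln\E[\ell(G)e^{s\xi}]\ge s\,\E[\ell(G)\xi]\ge-se^{s^2/2}\sqrt{2\kappa}.
\]
For $x\le1$ we have $\phi(x)\le\frac12\ln^2x$. Hence $\phi(\Lambda)\le s^2e^{s^2}\kappa=O(s^2\psi(w)\kappa)$.

\emph{Values with $\Lambda>1$.} Let $\omega(x)=\min\{x,x^2\}$ for $x\ge0$. This function is increasing and satisfies $\omega(x+y)\le4\omega(x)+4\omega(y)$. Also $\phi(\Lambda)\le\omega(\Lambda-1)$. Split $\ell=\ell_1+\ell_2$, where $\ell_1=\min\{\ell,\ell(z)\}$. Define
\[
U=\E\big(\ell_1(G+\xi)-\ell_1(G)\big)_+,\qquad V=\int\ell_2\,d\nu.
\]
Then $\Lambda-1\le U+V$, so $\phi(\Lambda)\le4\omega(U)+4\omega(V)$. It remains to prove
\begin{equation}\label{eq:UV}
\omega(U)=O(s^2\psi(w)\kappa),\qquad\E_Y\,\omega(V)=O\big(s^2\psi(w)z^2e^{-z^2/2}\big).
\end{equation}

Suppose first that $w<1$, so that $s<1$. The function $\ell_1$ is $es$-Lipschitz, and so $\omega(U)\le U^2\le2e^2s^2\kappa$. By convexity, $\ell_2(x)\le s(x-z)_+\ell(x)$. Substituting $x=z+y$ gives
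\[
\E_Y\,\omega(V)\le\E\ell_2(Z)^2\le s^2e^{-z^2/2}\int_0^\infty y^2e^{2+2y-y^2/2}\,dy=O(s^2e^{-z^2/2}).
\]
This proves \eqref{eq:UV} for $w<1$.

Now suppose that $w\ge1$. The increment $\ell_1(G+\xi)-\ell_1(G)$ is at most $0$ when $\xi<0$. When $0\le\xi\le z/8$, it is at most $\ell(G)(e^{s\xi}-1)\le s\xi e^{w/8}\ell(G)$. When $\xi>z/8$, it is at most $e^w\le64e^w\xi^2/z^2$. Therefore
\[
U\le se^{w/8+s^2/2}\sqrt{2\kappa}+128\,e^w\kappa/z^2.
\]
Apply $\omega(x)\le x^2$ to the first term and $\omega(x)\le x$ to the second:
\[
\omega(U)\le8s^2e^{w/4+s^2}\kappa+512\,e^w\kappa/z^2.
\]
Since $w/4+s^2\le11w/12$, both terms are $O(s^2\psi(w)\kappa)$ by \eqref{eq:psi}. Finally,
\[
\E_Y\,\omega(V)\le\E\ell_2(Z)\le\bar\Phi(z-s)\le e^{-(z-s)^2/2}\le e^we^{-z^2/2}\le2s^2\psi(w)z^2e^{-z^2/2}.
\]
This proves \eqref{eq:UV} for $w\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kl}]
By symmetry we may take $s>0$. All expectations are under the mean $\vt$. The likelihood ratio of the data under $\vt+se_i$ against $\vt$ is $\prod_j\ell(Z_{ij})$. Since the machines are independent given $Y$,
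\[
\frac{dP_{\vt+se_i}}{dP_\vt}(Y)=\prod_j\Lambda_j,\qquad\Lambda_j=\E[\ell(Z_{ij})\mid Y].
\]
Each $\Lambda_j$ has mean $1$, so
\begin{equation}\label{eq:split}
D(P_\vt\|P_{\vt+se_i})=\sum_j\E\phi(\Lambda_j).
\end{equation}

Let $A_j$ be the event that machine $j$ speaks. It is determined by $Y$. It is also independent of $Z_{ij}$, because the run up to the first node of machine $j$ does not use that machine's data. Outside $A_j$, the conditional law of $Z_{ij}$ given $Y$ is $\cN(0,1)$, and so $\Lambda_j=1$. In particular, machines with $\Pr[A_j]=0$ contribute nothing. For the others, $I_\vt(Z_{ij};Y)$ equals $\Pr[A_j]$ times the mutual information under the law conditioned on $A_j$.

Apply Lemma~\ref{lem:one} under that conditional law, with $z=z_N$, and multiply by $\Pr[A_j]$:
\[
\E\phi(\Lambda_j)=O\Big(s^2\psi(sz_N)\big(I_\vt(Z_{ij};Y)+\Pr[A_j]\,z_N^2e^{-z_N^2/2}\big)\Big).
\]
With $y=\sqrt{2\ln N}$, we have $z_N^2e^{-z_N^2/2}=(1+y)^2e^{-y-1/2}/N\le4e^{-3/2}/N\le1/N$. Now sum over $j$ in \eqref{eq:split}, and use $\sum_j\Pr[A_j]=M(\vt)$.
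\end{proof}

\section{Direct sum for communication: Proof of Theorem \ref{thm:general}}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
If $u$ is drawn from $\cV$, then the embedded vector $\vt$ has law $\cV^d$ and is independent of $i$. Together with \eqref{eq:costs}, this gives both statements about expectations.

Let $Q_u$ be the law of $\hth_i(Y)$ in the experiment with $\theta_i=u$. The index $i$ and the other coordinates have the same law for $u$ and for $v$. Lemma~\ref{lem:kl}, data processing and convexity of the divergence therefore give $D(Q_u\|Q_v)\le\tau(u)s^2$.

Suppose that $s^2>8r(u)$, and let $A=[u-s/2,u+s/2]$. Markov's inequality gives $Q_u(A)\ge1/2$. Then \eqref{eq:event} gives $Q_v(A)\ge\frac14e^{-2\tau(u)s^2}$. Every point of $A$ is at distance at least $s/2$ from $v$, so $r(v)\ge\frac{s^2}{16}e^{-2\tau(u)s^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
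Consider a machine with sample mean $x$, and a public offset $c$. Draw two independent public variables: $V$, uniform on $[0,1]$, and $W$, the length of a standard Gaussian vector in $\mathbb R^3$. The machine writes the integer $k$ nearest to $(x-c)/(2W)+V$. Everyone computes $\tilde x=c+2W(k-V)$.

Given $x$, $c$, $W$ and the past, the error $\tilde x-x$ is uniform on $[-W,W]$. One coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\tilde x-x$ is a standard Gaussian, independent of $x$ and of the past.

A prefix code writes $k$ with $O(\ln(2+|k|))$ bits, which is $O(1+\ln(1+|x-c|)+1/W)$. Note that $\E[1/W]<\infty$. The first machine takes $c$ to be an endpoint of the known interval, and writes $O(\ln(2+\Delta))$ expected bits. The others take $c$ to be the first machine's $\tilde x$. For them $x-c\sim\cN(0,3)$, so each writes $O(1)$ expected bits. The $2t$ values $\tilde x$ are independent with law $\cN(\theta,2)$, and the output is their average.
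\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We analyze Protocol~\ref{pro:one} with $\theta\sim\cV$. Step 1 uses at most $m$ machines and Step 2 uses $2m$. By Lemma~\ref{lem:mean}, we may write $S_k=\theta+G_k/\sqrt{t_k}$, where the $G_k$ are standard Gaussians independent of each other and of $\theta$. We regard $S$ and all the $S_k$ as defined even if the protocol stops before observing them.

\medskip
\noindent\emph{Communication.}
For $k<k_*$, let $F_k$ be the event that none of the stages $0,\dots,k$ stops. Put $p_k=\Pr[F_k]$ and $p_{-1}=1$. The event $F_k$ is determined by $S_0,\dots,S_k$. On it, $\theta$ is implausible at stage $k$ with posterior probability more than $1/2$. Hence
\begin{align*}
p_k&\le2\Pr[F_k\text{ holds and }\theta\text{ is implausible at stage }k]\\
&\le2\Pr[16\tau(\theta)>t_k]+2p_{k-1}\Pr[|G_k|>2]\\
&\le2\Pr[16\tau(\theta)>t_k]+p_{k-1}/4.
\end{align*}
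Given that it is reached, stage $k$ costs $O(t_k)$ expected bits, because $t_k\ge\ln(2+\Delta)$. Likewise Step 2 costs $O(t_{k_*})$, because $m<4t_{k_*}$. The communication is thus $O(\Sigma)$, where $\Sigma=\sum_{k=0}^{k_*}t_kp_{k-1}$.

We have $t_{k+1}=2t_k$ and $\sum_kt_k\mathbf 1_{\{t_k<x\}}\le2x$ for $x\ge0$. The recursion for $p_k$ then gives
\[
\Sigma=t_0+\sum_{k<k_*}2t_kp_k\le t_0+128\,\E\tau(\theta)+\Sigma/2.
\]
By Lemma~\ref{lem:pair}, $\E\tau(\theta)\le Kb$. So $\Sigma=O(b)$.

\medskip
\noindent\emph{Loss in Step 2.}
The embedding gives a randomized estimator of $\theta$, based on the data of $m$ machines, with loss $R/d$. The grand mean of those data is sufficient and has law $\cN(\theta,1/m)$, as does $S$. The Bayes estimate from $S$ therefore has loss at most $R/d$. Restricting to the event that Step 2 is reached can only lower this contribution.

\medskip
\noindent\emph{Loss in Step 1.}
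Let $E_k$ be the event that the protocol stops at stage $k$. Let $u_k$ be a draw from the posterior given $S_0,\dots,S_k$, conditionally independent of $\theta$. The posterior variance is at most the posterior mean of $(\theta-u)^2$ for every fixed $u$. Average this over the plausible $u$, which have posterior probability at least $1/2$ on $E_k$. The loss from Step 1 is then at most
\begin{equation}\label{eq:loss}
2\sum_{k<k_*}\E\big[\mathbf 1_{E_k}\mathbf 1_{\{u_k\text{ plausible}\}}(\theta-u_k)^2\big].
\end{equation}

Suppose that $u_k$ is plausible, and put $s=|\theta-u_k|$. Then $t_ks^2\le(|G_k|+2)^2$. Define
\[
H_k=256\exp\big((|G_k|+2)^2/4\big),\qquad\text{so that}\qquad H_k\ge256\,e^{t_ks^2/4}.
\]
The variable $H_k$ is independent of $\theta$, and $\E H_k$ is a finite absolute constant. There are three cases.

\begin{itemize}
\item Suppose that $s>h$, which requires $h<\Delta$. Apply $y\le8e^{y/4}e^{-y/8}$ with $y=t_ks^2$. This gives $s^2\le H_ke^{-t_kh^2/8}/t_k\le H_ke^{-bh^2}/t_k$.
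\item Suppose that $s\le h$ and $t_ks^2\le1$. Use \eqref{eq:pair} with $u=u_k$, $v=\theta$ and $\tau(u_k)\le t_k/16$. Since $16e^{1/8}\le19$, this gives $s^2\le8r(u_k)+19r(\theta)$.
\item Suppose that $s\le h$ and $t_ks^2>1$. By \eqref{eq:pair}, either $s^2\le8r(u_k)$, or
\[
s^2\le t_ks^4\le256\,t_k\,r(\theta)^2e^{t_ks^2/4}\le H_k\,t_k\,r(\theta)^2.
\]
We also have $s^2\le H_k/t_k$.
\end{itemize}
In all cases,
\[
s^2\le8r(u_k)+19r(\theta)+H_k\min\Big\{t_kr(\theta)^2,\frac1{t_k}\Big\}+\mathbf 1_{\{h<\Delta\}}\frac{H_k}{t_k}e^{-bh^2}.
\]

Insert this bound into \eqref{eq:loss}. The events $E_k$ are disjoint, and $\E[\mathbf 1_{E_k}r(u_k)]=\E[\mathbf 1_{E_k}r(\theta)]$. So the first two terms contribute $O(\E r(\theta))=O(R/d)$.

In the last two terms, drop the indicators in \eqref{eq:loss} and use the independence of $H_k$ and $\theta$. Summing geometric series gives $\sum_k\min\{t_kr^2,1/t_k\}\le4r$ for every $r\ge0$, and $\sum_k1/t_k\le1/(4b)$. These terms therefore contribute $O(R/d)$ and $O(\mathbf 1_{\{h<\Delta\}}e^{-bh^2}/b)$. Undoing the rescaling gives the stated loss.
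\end{proof}

\section{Screening: Proofs of Lemmas \ref{lem:screen} and \ref{lem:warm}}

We use the following standard Gaussian bounds, valid for $t,g\ge0$:
\[
2\bar\Phi(t)\le e^{-t^2/2},\qquad\bar\Phi(t+g)\le e^{-tg}\,\bar\Phi(t),\qquad1/\bar\Phi(t)=O\big((1+t)e^{t^2/2}\big).
\]

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Let $p=\bar\Phi(t)$ and $m_0=\lceil8L/p\rceil$, so that $8L\le m_0p\le9L$.

\emph{Correctness.} Condition on the initial estimates. If $|a_i-\theta_i|\ge\alpha+g$, each machine passes the threshold in coordinate $i$ independently with probability at least $p$. By the Chernoff bound, $i$ stays unflagged with probability at most $e^{-m_0p/8}\le e^{-L}$. A new estimate has variance at most $\eps^2/(8L)$. Its error is therefore at least $\eps/2$ with probability at most $e^{-L}$.

\emph{Votes.} If $|a_i-\theta_i|\le\alpha$, each machine passes the threshold with probability at most $2\bar\Phi(t+g)\le2pe^{-tg}$. Such a coordinate gets at most $18Le^{-tg}$ votes in expectation. The opposite case has probability at most $2e^{-tg}$, and no coordinate ever gets more than $4L$ votes. So each coordinate gets at most $26Le^{-tg}$ votes in expectation. By Markov's inequality, it is flagged with probability at most $7e^{-tg}$. By Lemma~\ref{lem:mean}, Step 2 costs $O(de^{-tg}L/\eps^2)$ expected bits.

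\emph{Encoding the votes.} A machine writes the size $k$ of its set in unary, followed by the index of the set among the $\binom dk\le(ed/k)^k$ possibilities. For every $\zeta\in(0,1]$ we have $k\ln(d/k)\le k\ln(1/\zeta)+\zeta d$. The message therefore has $O(1+k+k\ln(1/\zeta)+\zeta d)$ bits.

Take $\zeta=pe^{-tg}$, for which $\ln(1/\zeta)=O(1+t^2)$. Summing over the $m_0$ machines shows that Step 1 costs $O(m_0+dLe^{-tg}(1+t^2))$ expected bits. Since $1=O(\eps^{-2})$, this proves \eqref{eq:screen}.

Finally, if $t\le\sqrt{\ln d}$, then $e^{tg}/p=O(e^{t^2})=O(d)$. The second term of \eqref{eq:screen} then absorbs the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:warm}]
Put $\alpha_0=\eps/2$ and $L_k=16(k+1)^3$ for $k\ge0$. For $k\ge1$ put
\[
g_k=\frac\eps{4k^2},\qquad t_k=\frac{4k^3}\eps,\qquad\alpha_k=\alpha_{k-1}+g_k.
\]
Then $t_kg_k=k$ and $\alpha_k\le(\frac12+\frac{\pi^2}{24})\eps<\frac{11}{12}\eps$. Let $\bar k\ge0$ be the largest integer with $4\bar k^3\le\eps\sqrt{\ln d}$.

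In round $0$, estimate every coordinate by $\Mean(\lceil8L_0/\eps^2\rceil)$. This costs $O(d/\eps^2)$ bits. In round $k=1,\dots,\bar k$, run $\Screen(\alpha_{k-1},g_k,t_k,L_k)$.

We claim that after round $k$, each coordinate satisfies $\Pr[|a_i-\theta_i|\ge\alpha_k]\le2e^{-L_k}$. For $k=0$ this is the Gaussian tail bound. The inductive step is Lemma~\ref{lem:screen}, whose hypothesis holds because $L_{k-1}\ge k=t_kg_k$.

Since $t_k\le\sqrt{\ln d}$, round $k$ costs $O(dk^9e^{-k}/\eps^2)$ expected bits. These costs sum to $O(d/\eps^2)$. The choice of $\bar k$ gives $L_{\bar k}>4\eps\sqrt{\ln d}$, which completes the proof.
\end{proof}

\section{Optimality of the factor: Proof of Theorem \ref{thm:tight}}

After rescaling, the two points of the prior are at distance $\Delta$, and the target loss is $d\Delta^2e^{-L}$.

\medskip
\noindent\emph{Lower bound.}
Apply Lemma~\ref{lem:pair}, with $h=\Delta$ and $N=d$, to a protocol that meets the target with communication $B$. Then $\E\tau\le2K\Gamma_dB/d$. At both points of the prior, $r\le2\Delta^2e^{-L}<\Delta^2/8$. So \eqref{eq:pair} gives $1\le32e^{-L}e^{2\tau(u)\Delta^2}$ at both points $u$. Since $L\ge7>2\ln32$, it follows that $\tau(u)\ge L/(4\Delta^2)$. Hence $B\ge dL/(8K\Gamma_d\Delta^2)$.

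\medskip
\noindent\emph{Upper bound.}
Put $\eps=\Delta/2$, $y=\sqrt{2\ln d}$ and $t=(y-\Delta)_+$. Apply Lemma~\ref{lem:warm}, and round each estimate to the nearer point of the prior. A given coordinate is now wrong with probability at most $2e^{-2\Delta\sqrt{\ln d}}\le2e^{-t\Delta}$.

Run $\Screen(0,\Delta,t,\lceil L\rceil+1)$ and round again. An old estimate with error less than $\Delta$ is correct, and a new estimate with error less than $\eps/2$ rounds correctly. By Lemma~\ref{lem:screen}, each coordinate is wrong with probability at most $2e^{-L-1}\le e^{-L}$. The target loss is met.

For the cost, note that $t\Delta\ge\Delta y-\Delta^2$ and $t^2/2\le\ln d-\Delta y+\Delta^2/2$. Since $\Delta\le\Delta_0$, we get
\[
e^{-t\Delta}=O(e^{-\Delta y}),\qquad1/\bar\Phi(t)=O\big((1+y)\,d\,e^{-\Delta y}\big).
\]
The bound \eqref{eq:screen} is therefore
\[
O\big(dLe^{-\Delta y}(y^2+\Delta^{-2})\big)=O\Big(\frac{dL}{\Delta^2\psi(\Delta y)}\Big)=O\Big(\frac{dL}{\Delta^2\Gamma_d}\Big),
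\]
where the last step uses $\Gamma_d=\psi(\Delta y+\Delta)\le e^{\Delta}\psi(\Delta y)$. Adding the $O(d/\Delta^2)$ bits of Lemma~\ref{lem:warm} completes the proof. \qed

\section{Bounds for $\ell_\infty$ loss: Proof of Theorem \ref{thm:sup}}

After rescaling, the required accuracy is $\eps\le1/2$. The parameter cube has side at most $2$. It contains $[-s/2,s/2]^d$, where $s=3\eps$.

\medskip
\noindent\emph{Upper bound.}
Apply Lemma~\ref{lem:warm}. Then run $\Screen(\frac{11}{12}\eps,\frac1{12}\eps,\sqrt{\ln d},L)$ with $L=\lceil\ln(2d/\beta)\rceil$. The hypothesis of Lemma~\ref{lem:screen} holds because $4w\ge w/12$. By a union bound, all errors are less than $\eps$ with probability at least $1-\beta$. The last round costs
\[
O\big(dL\eps^{-2}(1+w^2)e^{-w/12}\big)=O\big(dL\eps^{-2}e^{-w/13}\big)
\]
expected bits, and Lemma~\ref{lem:warm} adds $O(d/\eps^2)$.

\medskip
\noindent\emph{Lower bound, logarithmic term.}
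Consider a valid protocol of cost $B$. Let $A_\vt$ be the event $\|\hth-\vt\|_\infty\le\eps$. For the vertices $\vt\in\{\pm s/2\}^d$, these events are disjoint. Let $\vt^{\,i}$ be $\vt$ with the sign of coordinate $i$ reversed. Then $\sum_iP_\vt(A_{\vt^{\,i}})\le\beta$ at every vertex.

Choose the vertex $\vt$ and the index $i$ uniformly. By symmetry, $\E P_{\vt^{\,i}}(A_\vt)=\E P_\vt(A_{\vt^{\,i}})\le\beta/d$. Inequality \eqref{eq:event} and Jensen's inequality give
\[
\E D(P_\vt\|P_{\vt^{\,i}})\ge\frac34\ln\frac d\beta-\ln2\ge\frac14\ln\frac d\beta.
\]
By Lemma~\ref{lem:kl} with $N=d$ and by \eqref{eq:costs}, the left side is at most $2Ks^2\psi(sz_d)B/d$. Also $\psi(sz_d)\le e^{3\eps+3\sqrt2\,w}=O(e^{5w})$. Hence $B=\Omega(d\eps^{-2}e^{-5w}\ln(d/\beta))$.

\medskip
\noindent\emph{Lower bound, linear term.}
We use the Fisher information bound of \cite[Corollary 2]{BO}, and include its short proof for our model. The score of $Y$ in direction $i$ is $\sum_j\E[Z_{ij}\mid Y]$. Its terms are uncorrelated: for $j\ne j'$, conditional independence gives
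\[
\E\big[\E[Z_{ij}\mid Y]\,\E[Z_{ij'}\mid Y]\big]=\E[Z_{ij}Z_{ij'}]=0.
\]
By \eqref{eq:tal}, the $j$th term has second moment at most $2I_\vt(Z_{ij};Y)$. So the Fisher information $F_i(\vt)$ in direction $i$ is at most $2I_i(\vt)$. By \eqref{eq:costs}, $\sum_iF_i(\vt)\le2B$.

Fix all coordinates except the $i$th, and move $\theta_i$ from $-s/2$ to $s/2$. The probability of the event $\hth_i>0$ rises by at least $1-2\beta\ge1/2$. By Cauchy--Schwarz, its derivative is at most $\sqrt{F_i}$. Averaging over the other coordinates gives $s\,\E\sqrt{F_i(\vt)}\ge1/2$ for $\vt$ uniform on $[-s/2,s/2]^d$. Thus $\E F_i(\vt)\ge1/(4s^2)$ for each $i$, and summing gives $B\ge d/(72\eps^2)$.

The average of the two lower bounds is the bound claimed. \qed

\end{document}
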